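# Pointwise sparsity and sharp Hermite approximation rates for elliptic optimal control with Hölder continuous lognormal coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed optimal control of an elliptic PDE with lognormal coefficient $\exp(\sum_j y_j\kappa_j)$ on a Lipschitz domain in $\mathbb R^d$, $d\le3$, where the control depends on the parameters. If $\sum_j\rho_j|\kappa_j|$ is bounded and $(\rho_j^{-1})\in\ell^q$, Chen and Ghattas proved the rate $N^{-1/q}$ for the best $N$-term Hermite approximation of the optimal solution. We keep this hypothesis and add, for $d\ge2$ only, that the covariance is Hölder continuous with some positive exponent. We prove that the gradients of the Hermite coefficients are weighted $\ell^1$-summable at almost every point. This gives every exponent below $1/q+1/2$ for linear functionals, and also in the energy norm if $N$ counts the terms active at an average point. For the state and the control in $L^2$, it gives every exponent below $1/q+\min\{1/2,1/d\}$. It also yields deterministic quadrature rules, the same for all such fields with ordered parameters, with every exponent below $2/q+1/2$ in the number of nodes. Each of these thresholds is sharp. The main tool is a vector-valued elliptic estimate that follows from the localization of electrical flows on graphs.

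## 1. Introduction

When the coefficient of a PDE constraint is a random field, the optimal state and control may depend on infinitely many parameters. Polynomial chaos expansions represent this dependence, and their efficiency is governed by the summability of their coefficients. Lognormal fields, the usual model for permeability, pose a particular difficulty because the ratio of the largest to the smallest value of the coefficient, called the contrast, is unbounded.

Chen and Ghattas [9] treated a linear-quadratic problem of this kind under the hypothesis of Bachmayr, Cohen, DeVore and Migliorati [2], which is Assumption 1 below. It involves exponents related by $1/q=1/p-1/2$. They showed that the energy norms of the Hermite coefficients belong to $\ell^p$, so that the best $N$-term error is $O(N^{-(1/p-1/2)})$. For sparse quadrature they obtained the exponent $1/q-1/2$ in the number of indices, and half of it in the number of nodes.

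Later work has mostly concerned the state equation. Least squares attains the exponent $1/q$ from point samples when $q<2$ [4]. Parity cancellations, used for uniform parameters in [18], raise the quadrature exponent to $2/q-1/2$ for $q<4$ [12, 13]. Better summability for globally supported bases is obtained under other hypotheses in [15]. These results rest on weighted $\ell^2$ estimates. Under Assumption 1, the exponents $1/q$ and $2/q-1/2$ are the best that we know of in the literature.

In this work, we prove a weighted $\ell^1$ estimate in which the sum is taken inside the spatial norm (Theorem 3.5). For $d=1$ we need only Assumption 1. For $d=2,3$ we also assume a Hölder continuous covariance, whose exponent does not affect the rates. For all $0<q<\infty$, we obtain every exponent below the threshold in the last column.

| Error | Meaning of $N$ | Earlier exponent | New threshold |
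|---|---|---|---|
| Energy norm | Terms active at an average point | $1/q$ | $1/q+1/2=1/p$ |
| A bounded linear functional | Terms | $1/q$ | $1/q+1/2=1/p$ |
| State and control in $L^2$ | Terms | $1/q$ | $1/q+\min\{1/2,1/d\}$ |
| Expectation, energy norm | Deterministic nodes | $2/q-1/2$ | $2/q+1/2$ |

The thresholds are sharp, the last one among rules that do not depend on the field. We also show that the exponent $1/q$ of [9] cannot be raised if both the energy norm and the ordinary count of terms are kept.

The closest precedent is [3, Section 7], where $L^r$ norms with $r<2$ are used to study spatial adaptivity for affine, uniformly elliptic coefficients. In the lognormal case, an elliptic estimate whose constant is a power of the contrast is of no use. Iterating it $k$ times and taking expectations produces a factor $e^{ck^2}$. We prove an estimate whose constant is only the squared logarithm of a Hölder seminorm. It comes from the theorem of Schild, Rao and Srivastava [17] on electrical networks, which holds for arbitrary conductances and was recently sharpened in [14].

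Section 2 describes the problem. Section 3 states the approximation theorem and then proves the summability behind it. Section 4 treats quadrature, Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Problem setting

This section states the assumptions on the random field and writes the optimality system as a single complex equation.

### 2.1. Lognormal random coefficients

Let $D\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded Lipschitz domain, and let $\gamma$ be the standard Gaussian product measure on $Y=\mathbb R^{\mathbb N}$. The diffusion coefficient is $a=e^\kappa$, where $\kappa(x,y)=\sum_{j\ge1}y_j\kappa_j(x)$ with real $\kappa_j\in L^\infty(D)$.

**Assumption 1.** For some $0<p<2$ and $q=2p/(2-p)$, there are $\rho_j>0$ with $(\rho_j^{-1})\in\ell^q$ and $\sup_{x\in D}\sum_j\rho_j|\kappa_j(x)|<\infty$.

We order the parameters so that $\rho_j$ is nondecreasing. Then $j\rho_j^{-q}$ is bounded, and hence
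$$K:=\sup_{x\in D}\sum_{j\ge1}j^{1/q}|\kappa_j(x)|<\infty.\tag{2.1}$$

**Assumption 2.** There are $K_1<\infty$ and $0<\alpha\le1/2$ such that
$$\Big(\sum_{j\ge1}|\kappa_j(x)-\kappa_j(x')|^2\Big)^{1/2}\le K_1|x-x'|^{2\alpha},\qquad x,x'\in D.$$

This says that the covariance of $\kappa$ is Hölder continuous with some positive exponent.

We write $[\cdot]_\alpha$ for the Hölder seminorm on $D$ and $\kappa^J=\sum_{j\le J}y_j\kappa_j$, with $\kappa^\infty=\kappa$. In Sections 2–4, constants $C$ may depend on $D,q,K,K_1,\alpha$ and the fixed auxiliary exponents, and on nothing else.

**Lemma 2.1.** *Under Assumption 1, let $0<\theta<1/q$ and $Z=\sup_jj^{\theta-1/q}|y_j|$. Then $\mathbb E[e^{nZ}]<\infty$ for all $n$, and for $1\le J\le\infty$,*
$$\|\kappa^J\|_\infty\le KZ,\qquad\|\kappa-\kappa^J\|_\infty\le KJ^{-\theta}Z.$$
*If Assumption 2 also holds, then $\|[\kappa^J]_\alpha\|_{L^m_\gamma}\le C\sqrt m$ for all $m\ge1$.*

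*Proof.* A union bound gives $\gamma(Z>t)\le Ce^{-t^2/2}$ for $t\ge1$. The two inequalities follow from (2.1).

For the last claim, put $P=2d/\alpha$. The Sobolev embedding bounds $[\kappa^J]_\alpha$ by a multiple of the $W^{3\alpha/2,P}(D)$ seminorm. The increments $\kappa^J(x)-\kappa^J(x')$ have $L^m_\gamma$ norm at most $C\sqrt m\,|x-x'|^{2\alpha}$. Minkowski's inequality, applied to the double integral defining the seminorm, gives the claim for $m\ge P$, and hence for all $m\ge1$. ∎

### 2.2. The optimal control problem and its optimality system

Given real $f,u_d\in L^2(D)$ and $\beta>0$, the problem of [9] is to minimize
$$\tfrac12\,\mathbb E\|u-u_d\|_{L^2(D)}^2+\tfrac\beta2\,\mathbb E\|z\|^2_{L^2(D)}$$
over $z\in L^2_\gamma(Y,L^2(D))$, subject to $-\nabla\cdot(a\nabla u)=f+z$ with $u(y)\in H^1_0(D)$. The optimal control is $z=-v/\beta$, where $v(y)\in H_0^1(D)$ solves $-\nabla\cdot(a\nabla v)=u-u_d$.

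Set
$$w=\sqrt\beta\,u-\mathrm iv,\qquad F=\sqrt\beta\,f+\mathrm iu_d,\qquad\lambda=\beta^{-1/2}.$$
Let $W=H^1_0(D;\mathbb C)$ with norm $\|w\|_W=\|\nabla w\|_{L^2(D)}$. This is exactly the norm of the pair $(u,v)$ used in [9]. The optimality system becomes
$$\int_Da\nabla w\cdot\nabla\bar\psi+\mathrm i\lambda\int_Dw\bar\psi=\int_DF\bar\psi\qquad\forall\psi\in W.\tag{2.2}$$
By linearity, we normalize $\|F\|_{L^2(D)}=1$.

Let $w^J$ be the solution with $\kappa^J$ in place of $\kappa$. For finite $J$ it is real analytic on $\mathbb R^J$. Coercivity gives $\|w^J\|_W\le Ce^{\|\kappa^J\|_\infty}$. Subtracting the equations for $w$ and $w^J$ gives $\|w-w^J\|_W\le Ce^{3KZ}ZJ^{-\theta}$. Therefore
$$\|w-w^J\|_{L^2_\gamma(Y,W)}\le CJ^{-\theta},\qquad0<\theta<1/q.\tag{2.3}$$

## 3. Sparse polynomial approximation

In this section, we first deduce the convergence rates from a pointwise summability estimate. We then prove that estimate.

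### 3.1. Hermite polynomial chaos

Let $\mathcal F$ be the set of finitely supported multi-indices, and let $(H_\nu)_{\nu\in\mathcal F}$ be the orthonormal Hermite basis of $L^2_\gamma(Y)$. Put $w_\nu=\mathbb E[wH_\nu]$ and $S_\Lambda w=\sum_{\nu\in\Lambda}w_\nu H_\nu$. We will use Cramér's inequality
$$|H_k(t)|\le1.09\,e^{t^2/4},\qquad k\ge0,\ t\in\mathbb R.\tag{3.1}$$

For a polynomial $\tilde w=\sum_\nu\tilde w_\nu H_\nu$ with coefficients in $W$, the average number of active terms is
$$\mathfrak n(\tilde w)=\frac1{|D|}\int_D\#\{\nu:\tilde w_\nu(x)\ne0\}\,dx.$$
In particular, $\mathfrak n(S_\Lambda w)\le|\Lambda|$.

For $\theta>0$ and an integer $R\ge1$, define
$$\langle\mu\rangle=\prod_jj^{\mu_j},\qquad\sigma_\nu=\langle\nu\wedge R\rangle^\theta\prod_j(1+\nu_j)^{R/4},$$
where $(\nu\wedge R)_j=\min\{\nu_j,R\}$. We have
$$\sum_\nu\sigma_\nu^{-\tau}\le\prod_j\Big(1+j^{-\theta\tau}\sum_{k\ge1}(1+k)^{-R\tau/4}\Big).$$
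Thus, for every $\tau>q$, there are $\theta<1/q$ and $R$ such that $(\sigma_\nu^{-1})\in\ell^\tau(\mathcal F)$.

### 3.2. Dimension-independent convergence

**Theorem 3.1.** *Let Assumption 1 hold and, if $d\ge2$, also Assumption 2. Let $0<s<1/p$ and $N\ge1$.*

*(i) There is a polynomial $\tilde w$ with $\mathfrak n(\tilde w)\le N$ and*
$$\|w-\tilde w\|_{L^2_\gamma(Y,W)}\le CN^{-s}.$$

*(ii) For every bounded real-linear functional $\mathcal L:W\to\mathbb R$, there is $\Lambda_N$ with $|\Lambda_N|=N$ and*
$$\|\mathcal L(w-S_{\Lambda_N}w)\|_{L^2_\gamma(Y)}\le C\|\mathcal L\|N^{-s}.$$

*(iii) If $s<1/q+\min\{1/2,1/d\}$, there is $\Lambda_N$ with $|\Lambda_N|=N$ and*
$$\|w-S_{\Lambda_N}w\|_{L^2_\gamma(Y,L^2(D))}\le CN^{-s}.$$

Since $|w|^2=\beta(u^2+\beta z^2)$, the norm in (iii) is a multiple of the one in the cost functional.

*Proof.* Theorem 3.5 below shows that $\Theta=\sum_\nu\sigma_\nu|\nabla w_\nu|$ satisfies $\|\Theta\|_{L^2(D)}\le C$ for all $\theta<1/q$ and all $R$. For $1\le r\le2$, it follows that
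$$\sum_\nu\sigma_\nu^r\|\nabla w_\nu\|_{L^r(D)}^r\le\int_D\Theta^r\le C.$$
Hölder's inequality and the summability of $(\sigma_\nu^{-1})$ then give
$$\sum_\nu\|\nabla w_\nu\|_{L^r(D)}^t\le C\qquad\text{if }\ 0<\frac1t<\frac1r+\frac1q.\tag{3.2}$$
From now on let $1/t=s+1/2$. By Stechkin's lemma, removing the $N$ largest entries of a sequence leaves an $\ell^2$ norm of at most $N^{-s}$ times its $\ell^t$ quasi-norm.

For (iii), apply (3.2) and the embedding $W_0^{1,r}(D)\subset L^2(D)$, with $r=1$ if $d\le2$ and $r=6/5$ if $d=3$.

For (ii), let $\zeta\in W$ represent $\mathcal L$. Then
$$\sum_\nu\sigma_\nu|\mathcal L(w_\nu)|\le\int_D|\nabla\zeta|\,\Theta\le C\|\mathcal L\|.$$
Since $1/t<1+1/q$, Hölder's inequality bounds the $\ell^t$ quasi-norm of $(\mathcal L(w_\nu))$ by $C\|\mathcal L\|$.

For (i), we may assume $s>1/2$, so that $t<1$. Choose $r\in(1,2]$ with $1/t<1/r+1/q$. Extend $w_\nu$ by zero, and let $m_\nu$ be the Hardy–Littlewood maximal function of $|\nabla w_\nu|$. The maximal theorem and (3.2) give
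$$\sum_\nu\int_Dm_\nu^t\le C\sum_\nu\|m_\nu\|_{L^r}^t\le C_0.$$

We now use Lipschitz truncation [1]. Outside a null set, the standard pointwise inequalities
$$|w_\nu(x)-w_\nu(x')|\le C|x-x'|\big(m_\nu(x)+m_\nu(x')\big),\qquad|w_\nu(x)|\le C\operatorname{dist}(x,D^c)\,m_\nu(x)$$
hold, the second because $D$ is Lipschitz. For $\vartheta>0$, the function $w_\nu$ is therefore $C\vartheta$-Lipschitz on $\{m_\nu\le\vartheta\}\cup D^c$. Let $e_\nu$ be a $C\vartheta$-Lipschitz extension from this set. Then $e_\nu\in W$ and $|\nabla e_\nu|\le C\min\{m_\nu,\vartheta\}$ almost everywhere.

The functions $\tilde w_\nu=w_\nu-e_\nu$ vanish where $m_\nu\le\vartheta$. Hence
$$\sum_\nu|\{\tilde w_\nu\ne0\}|\le C_0\vartheta^{-t},\qquad\sum_\nu\|w_\nu-\tilde w_\nu\|_W^2\le C\vartheta^{2-t}.$$
Take $\vartheta^t=C_0/(N|D|)$, so that the second sum is at most $CN^{-2s}$. A sufficiently long finite partial sum of $\sum_\nu\tilde w_\nu H_\nu$ has the required properties. ∎

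### 3.3. A vector-valued elliptic estimate

For a finite family $g=(g_i)_{i\in I}$ of scalar or vector fields, write
$$|g|_r=\Big(\sum_i|g_i|^r\Big)^{1/r},\qquad\|g\|_E^2=\int_E|g|_r^2,\qquad\|g\|_a^2=\int_Da|g|_r^2.$$
Poincaré inequalities on balls and interior estimates for harmonic functions hold in these norms with constants independent of $I$. Indeed, they follow from integral representations and the triangle inequality. We also use two published results.

**(CZ)** For $1<r<\infty$, the operator $\nabla\Delta^{-1}\nabla\cdot$ is bounded on $L^2(\mathbb R^d;\ell^r)$ [5].

**(EF)** Consider a connected graph with $n\ge2$ vertices and arbitrary conductances $c_e>0$. Let $(\mathsf d\psi)_e=\sqrt{c_e}\,(\psi(e^+)-\psi(e^-))$, and let $\Pi$ be the orthogonal projection onto the range of $\mathsf d$. Then the matrix $(|\Pi_{ee'}|)$ has spectral norm at most $C\log^2n$, with an absolute constant [17, Theorem 1.5].

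Parallel edges may be allowed in (EF), since splitting an edge conjugates this matrix by an isometry.

**Proposition 3.2.** *Let $1<r<\infty$, $\lambda>0$, and $a=e^\kappa$ with $\kappa\in C^\alpha(\overline D)$ real. Let $I$ be finite. For $g_i\in L^2(D;\mathbb C^d)$, let $\phi_i\in W$ solve*
$$\int_Da\nabla\phi_i\cdot\nabla\bar\psi+\mathrm i\lambda\int_D\phi_i\bar\psi=\int_Da\,g_i\cdot\nabla\bar\psi\qquad\forall\psi\in W.\tag{3.3}$$
*Then*
$$\|\nabla\phi\|_a\le C\log^2(2+[\kappa]_\alpha)\,\|g\|_a,$$
*where $C$ depends only on $D$, $r$ and $\alpha$.*

*Proof.* The map $g\mapsto\nabla\phi$ is symmetric for the bilinear pairing $\sum_i\int_Da\,g_i\cdot g_i'$. By duality, we may assume $r\ge2$. We proceed in four steps.

*Step 1. An energy estimate for $U=|\phi|_r$.* We test with a duality map, as in the theory of $L^r$-dissipativity [10].

Regard $\mathbb C^I$ as a real space. The gradient of $\frac12|\zeta|_r^2$ is
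$$\mathcal J(\zeta)_i=|\zeta|_r^{2-r}|\zeta_i|^{r-2}\zeta_i.$$
It is Lipschitz, and $C^1$ away from zero. Let $\mathcal B_\zeta$ be the Hessian, which is homogeneous of degree zero, and set $\mathcal B_0=0$.

For $|\zeta|_r=1$ and $\xi\in\mathbb C^I$, put $t_i=|\zeta_i|$ and $\mathcal E(\xi)=\sum_it_i^{r-2}|\xi_i|^2$. Let $x_i=\operatorname{Re}(\xi_i\bar\zeta_i)/t_i$, with $x_i=0$ if $t_i=0$. Differentiation gives
$$\mathcal B_\zeta(\xi,\xi)=\mathcal E(\xi)+(r-2)\Big[\sum_it_i^{r-2}x_i^2-\Big(\sum_it_i^{r-1}x_i\Big)^2\Big].$$
By the Cauchy–Schwarz inequality, the bracket lies in $[0,\mathcal E(\xi)]$. Hence $\mathcal E\le\mathcal B_\zeta\le(r-1)\mathcal E$.

Write $\mathcal B=\mathcal B_{\phi(x)}$, summed over the spatial components for vector fields. Using also Hölder's inequality, we obtain
$$|\nabla U|^2\le\mathcal B(\nabla\phi,\nabla\phi),\qquad\mathcal B(g,g)\le(r-1)|g|_r^2,\qquad\mathcal B(\mathrm i\xi,\mathrm i\xi)\le(r-1)\mathcal B(\xi,\xi).\tag{3.4}$$

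Test (3.3) with $\mathcal J(\phi)_i\in W$ and sum over $i$. The real and imaginary parts give
$$\int_Da\,\mathcal B(\nabla\phi-g,\nabla\phi)=0,\qquad\lambda\int_DU^2=\int_Da\,\mathcal B\big(\mathrm i(\nabla\phi-g),\nabla\phi\big).$$
The first identity implies $\int a\,\mathcal B(\nabla\phi,\nabla\phi)\le\int a\,\mathcal B(g,g)$. With the second identity and (3.4), this yields
$$\int_Da|\nabla U|^2+\lambda\int_DU^2\le C\|g\|_a^2.\tag{3.5}$$

*Step 2. Local estimates.* Let
$$h_1=h_0(1+[\kappa]_\alpha)^{-2/\alpha},\qquad\eta=h_1^{\alpha/2}.$$
The small number $h_0$ will be fixed at the end, and the constants below do not depend on it. Since $[\kappa]_\alpha h_1^\alpha\le\eta\le1$, we have $|a(x)/a(x')-1|\le C\eta$ whenever $|x-x'|\le50h_1$. Define
$$X=\|g\|_a+\eta\|\nabla\phi\|_a,\qquad\Psi=|g|_r+\eta|\nabla\phi|_r+(\lambda/a)^{1/2}U.$$
By (3.5), $\int_Da\Psi^2\le CX^2$.

Let $\delta(x)=\operatorname{dist}(x,\partial D)$. We claim that
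$$\int_{\{\delta<10h_1\}}a\,U^2\delta^{-2}\le C\int_Da|\nabla U|^2.\tag{3.6}$$
To see this, cover the layer by balls of radius $11h_1$ centred on $\partial D$, whose doubles have bounded overlap. Apply Hardy's inequality in $D$ to $U$ times a cutoff supported in a doubled ball. The term containing the gradient of the cutoff is controlled by Poincaré's inequality, since the zero extension of $U$ vanishes on a fixed fraction of that ball. The weight $a$ varies there by a bounded factor, so summation gives (3.6).

Now put
$$\varrho(x)=\min\{h_1,\ \delta(x)/8,\ (a(x)/\lambda)^{1/2}\},\qquad B_x=B(x,\varrho(x)).$$
On $2B_x$, the function $\varrho$ is comparable to $\varrho(x)$. By Vitali's lemma, every set $E\subset D$ can therefore be covered by balls $\frac12B_x$, with $x\in E$, such that the balls $2B_x$ have bounded overlap.

Fix $B=B_x$, with $\varrho=\varrho(x)$ and $a_0=a(x)$. In $2B$,
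$$\Delta\phi=\nabla\cdot\Big(\frac a{a_0}g+\Big(1-\frac a{a_0}\Big)\nabla\phi\Big)+\frac{\mathrm i\lambda}{a_0}\phi.$$
Extend the field under the divergence and the last term by zero outside $2B$. Let $\phi^1$ be the resulting Newtonian potential, minus its mean over $2B$. By (CZ), Young's inequality and $\varrho\lambda/a_0\le(\lambda/a_0)^{1/2}$,
$$\|\nabla\phi^1\|_{2B}\le C\|\Psi\|_{2B}.\tag{3.7}$$
The function $\phi^2=\phi-\phi^1$ is harmonic in $2B$. Interior estimates and Poincaré's inequality for $\phi^1$ give
$$\|\nabla\phi\|_B\le C\big(\|\Psi\|_{2B}+\varrho^{-1}\|U\|_{2B}\big),\tag{3.8}$$
$$\sup_B|\nabla^2\phi^2|_r\le C\varrho^{-1-d/2}\big(\|\nabla\phi\|_{2B}+\|\Psi\|_{2B}\big).\tag{3.9}$$

Let $D_1=\{x\in D:\varrho(x)<h_1\}$. For $x\in D_1$, we have
$$a\,\varrho(x)^{-2}\le C\big(a\,\delta^{-2}\mathbf 1_{\{\delta<10h_1\}}+\lambda\big)\quad\text{on }2B_x.$$
Square (3.8), multiply by $a_0$, and sum over a covering of $D_1$. By (3.5) and (3.6),
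$$\int_{D_1}a|\nabla\phi|_r^2\le CX^2.\tag{3.10}$$

*Step 3. Finite element approximation.* Take the Kuhn triangulation of $\mathbb R^d$ with nodes $h\mathbb Z^d$, where $h=h_1^2$. Call a node $x\in D$ *free* if $\delta(x)>2\sqrt d\,h$. Let $\phi_h$ be the continuous piecewise affine function that equals the mean of $\phi$ over $B(x,h)$ at each free node $x$, and zero at all other nodes.

For a simplex $T$ that meets $D$, let $T^*$ be the ball of radius $6\sqrt d\,h$ about its barycentre. Extend $\phi$ by zero. Poincaré's inequality gives
$$\|\nabla\phi_h\|_T\le C\|\nabla\phi\|_{T^*}.$$
If a vertex of $T$ is not free, we use here that $\phi$ vanishes on a fixed fraction of $T^*$. By (3.10), the simplices with $T^*\cap D\subset D_1$ therefore contribute at most $CX^2$ to $\|\nabla(\phi-\phi_h)\|_a^2$.

For small $h_0$, every other $T^*$ lies in a ball $B=B_x$ of radius $h_1$ from a fixed covering of $D\setminus D_1$ as above. All vertices of such a simplex are free, so the interpolation reproduces affine functions on it. Subtracting an affine Taylor polynomial of $\phi^2$ gives
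$$\|\nabla(\phi-\phi_h)\|_T\le C\|\nabla\phi^1\|_{T^*}+Ch^{1+d/2}\sup_B|\nabla^2\phi^2|_r.$$
By (3.7), (3.9) and $h/h_1\le\eta$, the sum of the squares over $T^*\subset B$ is at most $C\|\Psi\|_{2B}^2$. We insert the weight $a$ and sum over the balls. Together with the preceding bound, this gives
$$\|\nabla(\phi-\phi_h)\|_a\le CX.\tag{3.11}$$

*Step 4. An electrical network.* Identify all nodes that are not free with a single ground vertex. Each Kuhn simplex $T$ has an edge of length $h$ in each coordinate direction $k$. For every $T$ with a free vertex and every $k$, insert this edge into the network with conductance $h^{-2}\int_Ta$, and discard loops. Also join every free node to the ground with conductance $\lambda h^d$.

The network is connected and has at most $Ch^{-d}$ vertices. For a piecewise affine $\psi$ vanishing at the ground,
$$(\mathsf d\psi)_{T,k}=\Big(\int_Ta\Big)^{1/2}\partial_k\psi|_T,\qquad(\mathsf d\psi)_x=(\lambda h^d)^{1/2}\psi(x).$$

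Let $\psi_x$ be the hat function of the free node $x$, and let $\tilde g=g+\nabla(\phi_h-\phi)$, with spatial components $\tilde g^k$. Define a $\mathbb C^I$-valued function on the edges by
$$\Gamma_{T,k}=\Big(\int_Ta\Big)^{-1/2}\int_Ta\,\tilde g^k,\qquad\Gamma_x=(\lambda h^d)^{1/2}\Big(\phi_h(x)-\mathrm ih^{-d}\int_D\phi\,\psi_x\Big).$$
Equation (3.3) says that $\sum_e(\mathsf d\phi_h-\Gamma)_e(\mathsf d\psi)_e=0$ for every real $\psi$ of the above kind. Hence $\mathsf d\phi_h=\Pi\Gamma$, and
$$|(\mathsf d\phi_h)_e|_r\le\sum_{e'}|\Pi_{ee'}|\,|\Gamma_{e'}|_r.$$
By (3.5) and (3.11),
$$\sum_e|\Gamma_e|_r^2\le C\|\tilde g\|_a^2+C\lambda\int_DU^2\le CX^2.$$
Thus (EF) gives $\|\nabla\phi_h\|_a\le C\log^2(1/h_1)X$. Adding (3.11), we find
$$\|\nabla\phi\|_a\le C\log^2(1/h_1)\big(\|g\|_a+h_1^{\alpha/2}\|\nabla\phi\|_a\big).$$
The last norm is finite because $I$ is finite. As in Schatz's argument [16], we absorb it by choosing $h_0$ small, depending only on $D$, $r$ and $\alpha$. ∎

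In one dimension, no continuity of $\kappa$ is needed.

**Lemma 3.3.** *If $d=1$, $1<r<\infty$ and $\kappa\in L^\infty(D)$ is real, the solutions of (3.3) satisfy $\|\phi'\|_a\le C\|g\|_a$, where $C$ depends only on $r$.*

*Proof.* Again let $r\ge2$. The flux $\chi=a(\phi'-g)$ satisfies $\chi'=\mathrm i\lambda\phi$. Put
$$S^2=\int_Da^{-1}|\chi|_r^2,\qquad\Xi=\lambda^{-1}\sum_i\int_D\chi_i'\,\overline{(\mathcal J(\chi)_i)'}.$$
By (3.4), $|\operatorname{Im}\Xi|\le\sqrt{r-1}\operatorname{Re}\Xi$. Integration by parts gives
$$S^2=\mathrm i\,\Xi-\sum_i\int_Dg_i\,\overline{\mathcal J(\chi)_i}.$$
The last sum has modulus at most $S\|g\|_a$. The imaginary part therefore gives $\operatorname{Re}\Xi\le S\|g\|_a$, and the real part then gives $S\le(1+\sqrt{r-1})\|g\|_a$. Finally, $\|\phi'\|_a\le S+\|g\|_a$. ∎

### 3.4. Pointwise weighted $\ell^1$-summability

As in [2], we first bound derivatives and then pass to the Hermite coefficients. For finite $J$ and $\mu\in\mathbb N_0^J$, put $t_\mu(y)=\partial^\mu w^J(y)/\mu!$.

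**Lemma 3.4.** *Under the assumptions of Theorem 3.1, let $0<\theta<1/q$. For all $y\in\mathbb R^J$ and $k\ge0$,*
$$\Big\|\sum_{|\mu|=k}\langle\mu\rangle^\theta|\nabla t_\mu(y)|\Big\|_{L^2(D)}\le Ce^{\|\kappa^J(y)\|_\infty}L(y)^k,$$
*where $L(y)=C\log^2(2+[\kappa^J(y)]_\alpha)$ if $d\ge2$, and $L(y)=C$ if $d=1$.*

*Proof.* Choose $1<r<\infty$ whose conjugate exponent satisfies $(1/q-\theta)r'\ge2$. Let $L_0\ge1$ be the bound given by Proposition 3.2 or Lemma 3.3 for $a=e^{\kappa^J(y)}$.

Differentiating (2.2) shows that, for $\mu\ne0$, the function $t_\mu$ solves (3.3) with
$$g_\mu=-\sum_{0\ne\nu\le\mu}\frac{\prod_j\kappa_j^{\nu_j}}{\nu!}\,\nabla t_{\mu-\nu}.$$
By (2.1) and the multinomial theorem,
$$\sum_{|\nu|=l}\langle\nu\rangle^{1/q}\,\frac{\prod_j|\kappa_j|^{\nu_j}}{\nu!}\le\frac{K^l}{l!}.$$
Let $x_k=\|(\langle\mu\rangle^{1/q}\nabla t_\mu)_{|\mu|=k}\|_a$. The triangle inequality in $\ell^r$ yields
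$$x_k\le L_0\sum_{l=1}^k\frac{K^l}{l!}\,x_{k-l}.$$
Since $L_0(e^{1/(2L_0)}-1)\le1$, induction gives $x_k\le(2KL_0)^kx_0$. Coercivity gives $x_0\le Ce^{\|\kappa^J\|_\infty/2}$, and removing the weight $a$ costs another factor $e^{\|\kappa^J\|_\infty/2}$.

The claim follows from Hölder's inequality in $\mu$, because $\sum_{|\mu|=k}\langle\mu\rangle^{-2}\le(\sum_jj^{-2})^k\le2^k$. ∎

**Theorem 3.5.** *Let Assumption 1 hold and, if $d\ge2$, also Assumption 2. For every $0<\theta<1/q$ and every integer $R\ge1$,*
$$\Big\|\sum_{\nu\in\mathcal F}\sigma_\nu|\nabla w_\nu|\Big\|_{L^2(D)}\le C.$$
*The same bound holds for $w^J$, uniformly in $J$.*

*Proof.* The weights increase with $R$. We may therefore assume that $R\ge8$ and $\theta+2/R+\varepsilon<1/q$ for some $0<\varepsilon<1$.

Let $J$ be finite, $\nu\in\mathbb N_0^J$ and $\mu=\nu\wedge R$. Gaussian integration by parts, justified by the growth bounds in Lemma 3.4, gives
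$$w^J_\nu=\mu!\sqrt{\frac{(\nu-\mu)!}{\nu!}}\ \mathbb E[t_\mu H_{\nu-\mu}].$$
The prefactor is at most $C^{|\mu|}\prod_j(1+\nu_j)^{-R/2}$.

The polynomial $H_{\nu-\mu}$ involves only variables with $\mu_j=R$. Hence (3.1) gives
$$|H_{\nu-\mu}|\le C^{|\mu|}\langle\mu\rangle^{2/R}\,\Omega,\qquad\Omega(y)=\prod_{j\le J}\big(1+j^{-2}e^{y_j^2/4}\big).$$
By independence, $\|\Omega\|_{L_\gamma^{3/2}}\le\prod_j(1+Cj^{-2})\le C$.

We sum first over all $\nu$ with the same $\mu$, using $\sum_{k\ge1}(1+k)^{-R/4}\le1$. This gives
$$\sum_\nu\sigma_\nu|\nabla w_\nu^J|\le\sum_{\|\mu\|_\infty\le R}C^{|\mu|}\langle\mu\rangle^{\theta+2/R}\,\mathbb E\big[\Omega|\nabla t_\mu|\big].$$

Suppose $|\mu|=k$ and $\|\mu\|_\infty\le R$. If the indices in $\mu$ are listed in increasing order with multiplicity, the $i$th is at least $i/R$. Hence $\langle\mu\rangle\ge k!/R^k$. Minkowski's inequality and Lemma 3.4, with exponent $\theta+2/R+\varepsilon$, now give
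$$\Big\|\sum_\nu\sigma_\nu|\nabla w_\nu^J|\Big\|_{L^2(D)}\le\sum_{k\ge0}C^{k+1}(k!)^{-\varepsilon}\,\mathbb E\big[\Omega\,e^{\|\kappa^J\|_\infty}L^k\big].$$
For $d\ge2$ we have $L\le C(1+[\kappa^J]_\alpha)^\varepsilon$, so Lemma 2.1 gives $\|L^k\|_{L^6_\gamma}\le C^kk^{\varepsilon k/2}$. For $d=1$ this bound is immediate. By Hölder's inequality with exponents $3/2$, $6$ and $6$, the series is at most
$$\sum_{k\ge0}C^{k+1}(k!)^{-\varepsilon}k^{\varepsilon k/2}<\infty.$$

Finally, $w^J_\nu\to w_\nu$ in $W$ by (2.3). We pass to the limit in each finite partial sum and apply monotone convergence. ∎

## 4. Sparse quadrature

In this section, we apply the summability estimates to the expectation of the optimal solution. An $\ell^1$ bound reduces the quadrature error to the largest weighted error on a single basis function. This allows us to combine parity cancellations [12, 18] with Hoeffding's inequality, used as for the Wiener algebra in [11].

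**Theorem 4.1.** *Let $0<q<\infty$ and $0<s<2/q+1/2$. For each $N\ge1$ there is a deterministic linear rule $Q_N$ with at most $N$ finitely supported nodes and real weights, depending only on $q$, $s$ and $N$, with the following property. Suppose Assumption 1 holds, with the parameters ordered as in (2.1), and, if $d\ge2$, also Assumption 2. Then*
$$\|\mathbb E[w]-Q_N[w]\|_W\le CN^{-s}.$$

*Proof.* Put $s_*=2/q+1/2$. Fix $0<\theta<1/q$, a number $0<\varepsilon<\min\{\theta,1\}$, and an integer $R$ with $\varepsilon\min\{\theta R,R/4-3\}\ge s_*$. For a large integer $n$, set
$$J=\lceil n^{s_*/\theta}\rceil,\qquad J_0=\lceil\sqrt{\log n}\,\rceil\ge3.$$
By (2.3), replacing $w$ by $w^J$ costs at most $Cn^{-s_*}$. We construct a rule for $w^J$ in four steps.

*Step 1. Reduction to a discrete measure.* We use a Smolyak construction as in [8], but with an $R$-point rule at the lowest level.

Let $G_m$ be the $m$-point Gauss–Hermite rule. It is positive, symmetric and exact up to degree $2m-1$. By the remainder formula for Gaussian quadrature, its even moments do not exceed those of the Gaussian measure. Hence
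$$G_m[e^{t^2/4}]\le\sqrt2,\qquad|G_m[H_k]|\le2,\tag{4.1}$$
where the second bound uses (3.1).

Put $\triangle_0=G_R$ and $\triangle_l=G_{R+l}-G_{R+l-1}$ for $l\ge1$. Define
$$\pi(\mathbf l)=\prod_{j:\,l_j>0}j(R+l_j),\qquad\Lambda=\{\mathbf l\in\mathbb N_0^J:\pi(\mathbf l)\le n^\varepsilon\},\qquad\mathcal U=\sum_{\mathbf l\in\Lambda}\bigotimes_{j\le J}\triangle_{l_j}.$$
The set $\Lambda$ is downward closed. Since $\sum_{\mathbf l}\pi(\mathbf l)^{-2}\le C$, it has at most $Cn^{2\varepsilon}$ elements.

Only indices $\mathbf l\le(\nu-R)_+$ contribute to $\mathcal U[H_\nu]$. If $(\nu-R)_+\in\Lambda$, the sum telescopes and $\mathcal U[H_\nu]=\mathbb E[H_\nu]$. Otherwise $\mathbb E[H_\nu]=0$ and $\prod_{\nu_j>R}j\nu_j>n^\varepsilon$. In that case, (4.1) and the choice of $R$ give
$$|\mathcal U[H_\nu]|\le\prod_j(1+\nu_j)^3\le n^{-s_*}\sigma_\nu.$$
By Theorem 3.5 and (3.1), the Hermite series of $w^J$ converges in $W$ locally uniformly in $y$. Applying $\mathcal U$ term by term, we obtain
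$$\|\mathbb E[w^J]-\mathcal U[w^J]\|_W\le Cn^{-s_*}.$$

*Step 2. Freezing the leading variables.* In each tensor product, expand the factors with $l_j>0$ or $j\le J_0$ into point masses. This gives
$$\mathcal U[w^J]=\sum_ic_i\,G^{(i)}[\psi_i],\qquad\psi_i(\xi)=w^J(y^i+\xi).$$
Here $y^i$ is supported on the expanded coordinates. The variable $\xi$ is supported on the remaining ones, all of which exceed $J_0$, and $G^{(i)}$ is the product of the rules $G_R$ in those coordinates.

Each $\mathbf l\in\Lambda$ produces at most $R^{J_0}n^{2\varepsilon}$ terms. By (4.1), their contribution to $\sum_i|c_i|e^{|y^i|^2/4}$ is at most $2^{J_0}n^\varepsilon$, where $|y^i|$ is the Euclidean norm. Thus there are at most $Cn^{5\varepsilon}$ terms in total, and
$$\sum_i|c_i|e^{|y^i|^2/4}\le Cn^{4\varepsilon}.\tag{4.2}$$

Let $A\ge1$ bound the absolute values of the nodes of $G_R$. At the nodes of $G^{(i)}$, we have $\|\psi_i\|_W\le Ce^{K|y^i|}\le Ce^{|y^i|^2/8}$. We discard the terms with $|y^i|>\log n$. By (4.2), this costs at most $Cn^{4\varepsilon}e^{-(\log n)^2/8}\le Cn^{-s_*}$.

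Fix a remaining term and drop the index $i$. For $d\ge2$, Assumption 2 gives $[\kappa^J(y)]_\alpha\le C|y|$. In all dimensions, therefore, $L(y)\le C(\log\log n)^2$.

From now on, $\mu$ is supported on the coordinates of $\xi$, so that $\langle\mu\rangle\ge J_0^{|\mu|}$. Apply Lemma 3.4 with an exponent $\theta'\in(\theta,1/q)$. For large $n$ we have $J_0^{\theta'-\theta}\ge2L(y)$, and summing a geometric series gives
$$\Big\|\sum_\mu\langle\mu\rangle^\theta|\nabla t_\mu(y)|\Big\|_{L^2(D)}\le Ce^{K|y|}.\tag{4.3}$$
The series $\sum_\mu t_\mu(y)\xi^\mu$ is thus holomorphic and bounded by $Ce^{K|y|}$ on the polydisc of radius $J_0^\theta$. This radius exceeds $2A$ for large $n$. By real analyticity, the series equals $\psi$ at the real points of the polydisc.

*Step 3. Integration in the remaining variables.* Put $j_l=J_0^{(1+\varepsilon)^l}$ for $l\ge0$, and divide the coordinates into the blocks $(j_l,j_{l+1}]$. At most $b\le C\log\log n$ blocks are needed. Let $m_l(\mu)$ be the total degree of $\mu$ in block $l$, and let $P(\mu)=\prod_lj_l^{m_l(\mu)}$. Then
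$$P(\mu)\le\langle\mu\rangle\le P(\mu)^{1+\varepsilon}.$$

Let $\psi_{\rm ev}$ be the average of $\psi$ over the $2^b$ sign changes of whole blocks. It consists of the Taylor terms for which every $m_l(\mu)$ is even. Let $\psi_{\rm lo}$ be the part of $\psi_{\rm ev}$ with $P(\mu)\le n^2$.

Draw $\xi^1,\dots,\xi^n$ independently from the probability measure $G$. By Hoeffding's inequality, for $\mu\ne0$ the bound
$$\Big|G[\xi^\mu]-\frac1n\sum_{k=1}^n(\xi^k)^\mu\Big|\le2A^{|\mu|}\sqrt{\frac{\log\langle\mu\rangle}n}\tag{4.4}$$
fails with probability at most $2\langle\mu\rangle^{-2}$. These probabilities sum to at most
$$2\Big(\prod_{j>J_0}(1-j^{-2})^{-1}-1\Big)=\frac2{J_0}<1.$$
We can therefore fix points that satisfy (4.4) for all $\mu\ne0$. This choice does not involve the PDE. For large $n$, the right side of (4.4) is at most $Cn^{-1/2}\langle\mu\rangle^\varepsilon$.

Define
$$\mathcal R[\psi]=G[\psi_{\rm lo}]+\frac1n\sum_{k=1}^n(\psi_{\rm ev}-\psi_{\rm lo})(\xi^k).$$
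By symmetry, $G[\psi]=G[\psi_{\rm ev}]$. Hence only terms with $\langle\mu\rangle>n^2$ contribute to the error, and (4.3) and (4.4) give
$$\|G[\psi]-\mathcal R[\psi]\|_W\le Cn^{-1/2-2\theta+2\varepsilon}e^{K|y|}.\tag{4.5}$$

*Step 4. Counting the nodes.* We express each part of $\mathcal R[\psi]$ through values of $\psi$ at real points.

- Each $\psi_{\rm ev}(\xi^k)$ uses $2^b=n^{o(1)}$ values.
- Each $\psi_{\rm lo}(\xi^k)$ is a sum of Taylor coefficients at zero of the function of $b$ variables obtained by scaling the blocks of $\xi^k$ separately. Their orders are at most $2\log n$ in each variable. They are limits of difference quotients on a common grid of at most $(1+2\log n)^b=n^{o(1)}$ points.
- Only indices $\mu=2\mu'$ with $\langle\mu'\rangle\le n^{1+\varepsilon}$ contribute to $G[\psi_{\rm lo}]$. Since $\sum_{\mu'}\langle\mu'\rangle^{-1-\varepsilon}\le\prod_{j\ge2}(1-j^{-1-\varepsilon})^{-1}<\infty$, there are at most $Cn^{(1+\varepsilon)^2}$ of them. Each such $t_\mu(y)$ is a limit of difference quotients on at most $2^{|\mu|}=n^{o(1)}$ points.

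By Cauchy's estimates, these difference quotients converge uniformly over all functions that are holomorphic and bounded by one on the polydisc of Step 2. We can thus choose a positive step size, independent of the PDE, for which (4.5) remains valid with a larger constant.

Summing over the retained terms gives a rule with at most $C'n^{1+9\varepsilon}$ nodes, where $C'$ depends only on $q,\theta,\varepsilon,R$. By (4.2) and (4.5), its error is at most $Cn^{-1/2-2\theta+6\varepsilon}$. Choose $\theta$ and $\varepsilon$ so that
$$\frac{1/2+2\theta-6\varepsilon}{1+9\varepsilon}\ge s,$$
and take the largest $n$ with $C'n^{1+9\varepsilon}\le N$. If $N$ is too small for the construction, take $Q_N=0$. The finitely many values of $N$ not covered by the estimates are absorbed into $C$. ∎

**Remark 4.2.** The weights of $Q_N$ have both signs and may be large, because difference quotients are used. The theorem concerns exact evaluations of $w$ and makes no claim about stability under solver errors.

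## 5. Sharpness of the rates

In this section, we show that none of the thresholds can be raised. Let $(\lambda_1,\phi_1)$ be the first Dirichlet eigenpair of $-\Delta$ on $D$, with $\phi_1>0$ and $\|\phi_1\|_{L^2(D)}=1$. If $F=\phi_1$ and $\kappa$ is constant in space, then
$$w=\mathsf g(\kappa)\,\phi_1,\qquad\mathsf g(t)=(\lambda_1e^t+\mathrm i\lambda)^{-1}.\tag{5.1}$$

**Proposition 5.1.** *Let $0<q<\infty$ and $\beta>0$, and put $c_q=2+2/q$. In each of the following cases, there are data and a field satisfying Assumptions 1 and 2, and a constant $c>0$, such that the stated bounds hold for all large $N$.*

*(a) On any $D$, every approximation allowed in Theorem 3.1(i)–(iii) has error at least $cN^{-1/p}(\log N)^{-c_q}$, with a suitable $\mathcal L$ in (ii).*

*(b) On $D=(0,1)^d$, every $\Lambda$ with $|\Lambda|\le N$ satisfies*
$$\|w-S_\Lambda w\|_{L^2_\gamma(Y,W)}\ge cN^{-1/q}(\log N)^{-c_q},$$
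$$\|w-S_\Lambda w\|_{L^2_\gamma(Y,L^2(D))}\ge cN^{-1/q-1/d}(\log N)^{-c_q}.$$

*Proof.* (a) Take $F=\phi_1$ and the constant functions $\kappa_j=j^{-1-1/q}\log^{-c_q}(1+j)$. The assumptions hold with $\rho_j=j^{1/q}\log^{2/q}(1+j)$.

By (5.1), the Hermite coefficient of $y_j$ is $\kappa_j\,\mathbb E[\mathsf g'(\kappa)]\,\phi_1$. Since $\operatorname{Im}\mathsf g'>0$, the expectation has a positive imaginary part. This proves the claim for (ii), with $\mathcal L(\psi)=\operatorname{Im}\int_D\psi\phi_1$.

If $\mathfrak n(\tilde w)\le N$, then at most $2N$ terms are active at each point of a set $E$ with $|E|\ge|D|/2$. Hence
$$\|w-\tilde w\|^2_{L^2_\gamma(Y,L^2(D))}\ge c\int_E\phi_1^2\ \sum_{j>2N}\kappa_j^2\ge cN^{-2/p}(\log N)^{-2c_q}.$$
This proves the claim for (iii), and Poincaré's inequality gives it for (i).

(b) We use localized bumps, as in the affine examples of [6]. Fix a nonzero real $\varphi\in C_c^\infty(D)$ that is a product of univariate functions. For each dyadic cube $Q=x_Q+hD\subset D$, with $h=2^{-l}$ and $l\ge1$, put
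$$b_l=h^{d/q}l^{-c_q},\qquad\kappa_Q=b_l\,(\partial_1\varphi)\Big(\frac{\cdot-x_Q}h\Big),\qquad\varphi_Q=h^{1-d/2}\varphi\Big(\frac{\cdot-x_Q}h\Big).$$
Assumption 1 holds with $\rho_Q=h^{-d/q}l^{2/q}$, and Assumption 2 holds with $2\alpha=\min\{1,d/q\}$. Take any normalized $F$.

The Hermite coefficient of $y_Q$ is $w_Q=\mathbb E[\dot w]$, where $\dot w=\partial w/\partial y_Q$. Differentiating (2.2) gives $\|\dot w\|_W\le Ce^{2\|\kappa\|_\infty}b_l\|\nabla w\|_{L^2(Q)}$ and
$$\int_Qa(\nabla\dot w+\kappa_Q\nabla w)\cdot\nabla\varphi_Q+\mathrm i\lambda\int_Q\dot w\,\varphi_Q=0.$$
Divide by $a(x_Q)$ and take expectations. We have $\|\varphi_Q\|_{L^2}\le Ch$, and $|a/a(x_Q)-1|\le Ce^{2\|\kappa\|_\infty}[\kappa]_\alpha h^\alpha$ on $Q$. Writing $w_0=\mathbb E[w]$ and using Lemma 2.1, we find
$$\Big|\int_Q(\nabla w_Q+\kappa_Q\nabla w_0)\cdot\nabla\varphi_Q\Big|\le Ch^\alpha b_l\big(\mathbb E\|\nabla w\|^2_{L^2(Q)}\big)^{1/2}.$$

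Since $\varphi$ is a product, $\int_Q\kappa_Q\nabla\varphi_Q$ equals $b_lh^{d/2}\|\partial_1\varphi\|_{L^2}^2$ times the first coordinate vector. Replace $\nabla w_0$ by its mean over $Q$. These piecewise constant means converge to $\nabla w_0$ in $L^2(D)$ as $l\to\infty$. It follows that
$$\Big|\int_Q\nabla w_Q\cdot\nabla\varphi_Q\Big|\ge b_l\big(c\|\partial_1w_0\|_{L^2(Q)}-\varepsilon_Q\big),\tag{5.2}$$
where the sum of $\varepsilon_Q^2$ over the cubes of level $l$ tends to zero. The left side of (5.2) is at most $C\|w_Q\|_W$. After integration by parts, it is also at most $Ch^{-1}\|w_Q\|_{L^2(D)}$.

Since $\operatorname{Re}\int_DF\bar w>0$, we have $w_0\ne0$, and hence $\partial_1w_0\ne0$. There is thus $c_0>0$ such that removing any $c_0h^{-d}$ cubes of level $l$ leaves at least half of $\|\partial_1w_0\|_{L^2(D)}^2$. Choose the first level with $c_0h^{-d}\ge N$. Taking the $\ell^2$ norm in (5.2) over the cubes whose coefficients are omitted from $\Lambda$ gives the lower bounds $cb_l$ and $chb_l$. These are the stated bounds, because $h\asymp N^{-1/d}$. ∎

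The rules of Theorem 4.1 have a uniform error bound over all fields with given bounds on $K$ and $K_1$ and given $\alpha$, and over all $\beta>0$. The next result shows that no linear rule with this uniformity has an exponent above $2/q+1/2$.

**Proposition 5.2.** *For every linear rule $Q$ with $N$ nodes, there are $\beta>0$, normalized data, and spatially constant $\kappa_j$, with $K\le2$ and at most two of them nonzero, such that*
$$\|\mathbb E[w]-Q[w]\|_W\ge cN^{-2/q-1/2}.$$
*Here $c>0$ depends only on $D$ and $q$.*

*Proof.* Let $e$ be the supremum of the errors over these problems, and put $b=(2N)^{-1/q}$. Take $F=\phi_1$ and $\kappa=b(\pm y_j\pm y_k)$ with $j,k\le2N$. Letting $\lambda\to0$ in (5.1) gives $|(\mathbb E-Q)[e^{-\kappa}]|\le Ce$.

Combining the four choices of signs, we see that the matrix
$$\big(Q[\sinh(by_j)\sinh(by_k)]\big)_{j,k\le2N}$$
differs entrywise by at most $Ce$ from $\mathbb E[\sinh^2(by_1)]$ times the identity. This matrix has rank at most $N$, and $\mathbb E[\sinh^2(by_1)]\ge b^2$. The Frobenius norm of the difference is therefore at least $b^2\sqrt N$; this is the rank argument for perturbed identity matrices, as in [7]. Hence $2NCe\ge b^2\sqrt N$, which proves the claim. ∎

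## 6. Conclusion

We showed that the Hermite coefficients of the optimal solution inherit a pointwise weighted $\ell^1$ structure from the random field. This requires only the hypothesis of [9] in one dimension, and in addition a Hölder continuous covariance in two and three dimensions. It raises the approximation exponent from $1/p-1/2$ to any value below $1/p$ for linear functionals, for the energy norm with terms counted locally, and for the $L^2$ norm when $d\le2$. For $d=3$, the threshold in $L^2$ is $1/p-1/6$. Deterministic quadrature attains any exponent below $2/p-1/2$.

We have not determined whether Assumption 2 can be removed for $d\ge2$, or whether the endpoint exponents are attained. Efficient selection of the local index sets, and quadrature rules with stable weights at the same rate, also remain to be found.
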